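# The Critical Density for Stable Recovery of a Randomly Supported Signal with Missing Low Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal on the integers takes arbitrary values on an unknown set which contains each point independently with probability $\rho<1/2$. The frequencies $|\omega|\le\pi\Omega$ are removed and white noise of known level is added. We determine the optimal tail exponent $\kappa(\rho,\Omega)$ of the noise amplification, over all estimators. It is positive exactly when $2\rho+\Omega<1$. Recovery is stable in mean square below an explicit density $\rho_c(\Omega)<(1-\Omega)/2$, and no estimator is stable above it. In continuous time, with events occupying independent unit slots and noise of bounded energy per slot, the critical density is $\frac12\bigl(1-\sqrt{1-e^{-2\pi\Omega}}\bigr)$. The main tool is a concentration inequality for bandlimited functions in which the entropy of a set replaces its maximum density.

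**Key Words and Phrases.** Stable Recovery. Random Support. Minimax Risk. Bandlimited Functions. Green's Function. Large Deviations. Superresolution.

## 1 Introduction

A seismic trace carries no information about the lowest frequencies of the reflectivity. Geophysicists have long filled in this band by assuming that reflectors are sparse (*Levy and Fullagar* [13]). The question is how many reflectors per unit time can be allowed before the filling-in becomes unstable.

*Donoho and Stark* [8] gave the first answer that applies to a train of events which never ends. Using the large sieve, they showed that recovery is stable if the unknown support occupies less than $1/6$ of *every* Nyquist interval. *Donoho and Logan* [7] improved the constants, and the Logvinenko–Sereda theorem (see *Kovrijkine* [12]) allows any fraction below $1/2$. For supports of finite measure, the sharp concentration inequality is due to *Abreu and Speckbacher* [1]. The worst-case theory of superresolution [3, 5, 6] likewise limits the number of events in a cluster.

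None of these hypotheses holds for the usual statistical model of a reflectivity, in which events occur independently (*Kormylo and Mendel* [11]). However small the rate, such a support contains runs of every length, so its maximum density is 1. Minimum $l_1$ recovery then fails even without noise, since a long run carries most of the $l_1$ norm of some bandlimited sequence. On the other hand, long runs are rare. One needs to know whether their rarity outweighs the damage they do.

We answer this exactly. Suppose each integer belongs to the support with probability $\rho<1/2$, and that the band $W=[-\pi\Omega,\pi\Omega]$ is missing, where $0<\Omega<1$. Put

$$\gamma=\frac12\log\frac{1-\rho}{\rho},\qquad p(v)=\tanh\bigl(\max(\gamma-v,0)\bigr),$$

and define $\kappa=\kappa(\rho,\Omega)$ by

$$\Omega=\frac2\pi\int_0^\infty\frac{p(\kappa u)}{\cosh u}\,du. \tag{1}$$

As $\kappa$ goes from $0$ to $\infty$, the right side decreases continuously and strictly from $1-2\rho$ to $0$. So there is a unique positive solution when $2\rho+\Omega<1$. Otherwise we set $\kappa=0$.

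*Suppose the noise level is known, the support is unknown, and the amplitudes may depend on the support in any way. Then the least achievable probability that the noise is amplified by a factor $M$ at a given time is $M^{-\kappa+o(1)}$. In particular, the boundary of mean-square stability is the curve $\kappa=2$.*

This is stated precisely in section 2. Section 3 contains the concentration inequality, section 4 the estimator, and section 5 the converse. Section 6 treats continuous time, where the answer has a closed form. Section 7 lists what remains open.

For Gaussian measurement matrices and independent amplitudes, *Wu and Verdú* [18] showed that stability persists up to the threshold given by counting dimensions. Here it ends strictly earlier. For consecutive frequencies and *known* random locations, ill-conditioning has been studied by *Tucci and Whiting* [17] and observed numerically by *Haikin and Zamir* [10]. Our problem is not governed by the conditioning of the true support. The obstruction is a *pair* of supports, each fairly likely, whose union carries a bandlimited function.

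Several ideas are borrowed. A function bounded on a discrete set can be large only where its zeros saturate that set; this principle is due to *Rakhmanov* [14]. Potential theory is applied to Fourier submatrices by *Shah and Urschel* [16]. Lemma 5 uses the comb map [9] and is in the spirit of *Baernstein's* inequalities for Green's functions [2]. We also use the method of types [4] and the two-point method for lower bounds. The balance between rarity and damage is familiar from Lifshitz tails of random operators.

## 2 The Critical Density

Let $B(\Omega)$ be the real entire functions of exponential type at most $\pi\Omega$ that grow at most polynomially on the real axis. Let $T\subset\mathbf Z$ contain each integer independently with probability $\rho$. We observe

$$r_t=s_t+b(t)+\sigma n_t,\qquad t\in\mathbf Z, \tag{2}$$

where $s$ is a real sequence vanishing off $T$, $b\in B(\Omega)$ is unknown, and $n$ is noise. Let $P_W$ be the bandlimiting projection. For $s\in l_2$, the choice $b=-P_Ws$ gives the low-cut data

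$$r=(I-P_W)s+\sigma n. \tag{3}$$

By translation invariance it is enough to estimate $s_0$. An *estimator* is a Borel function of $r$. An *amplitude rule* is a measurable map assigning to $T$ a sequence $s\in l_2$ which vanishes off $T$.

**Theorem 1** *Let $0<\rho<1/2$, $0<\Omega<1$ and $\sigma>0$.*

*(a) Let $0<\theta<\kappa$, and suppose $\Pr(|n_t|>x)\le2e^{-x^2/2}$ for all $t$ and all $x>0$. There is an estimator $\hat s_0$, depending on $\rho,\Omega,\theta,\sigma$, with the following property. For each $M\ge1$, outside an event of probability at most $C(\rho,\Omega,\theta)M^{-\theta}$,*

$$|\hat s_0-s_0|\le M\sigma$$

*holds in model (2) simultaneously for all $s$ vanishing off $T$ and all $b\in B(\Omega)$.*

*(b) Let $\theta>\kappa$, and let $n$ be standard Gaussian white noise independent of $T$. For every estimator and every $M\ge M_0(\rho,\Omega,\theta)$ there is an amplitude rule with $\|s\|_\infty\le2M\sigma$ such that, in model (3),*

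$$\Pr\bigl(|\hat s_0-s_0|\ge M\sigma\bigr)\ge M^{-\theta}.$$

Part (a) requires no decay of $s$ and no independence in the noise.

Define $\rho_c(\Omega)$ by $\kappa(\rho_c,\Omega)=2$, that is,

$$\Omega=\frac2\pi\int_0^{\gamma/2}\frac{\tanh(\gamma-2u)}{\cosh u}\,du,\qquad \tanh\gamma=1-2\rho_c. \tag{4}$$

The right side of the first equation increases from 0 to 1 with $\gamma$. So $\rho_c$ is well defined, and $\kappa>2$ exactly when $\rho<\rho_c$.

In model (3) with Gaussian white noise independent of $T$, let

$$\mathcal R(\sigma)=\inf_{\hat s_0}\ \sup_s\ \mathbf E|\hat s_0-s_0|^2,$$

the supremum being over amplitude rules. Let $\mathcal R_1(\sigma)$ be the same quantity for rules with $\|s\|_\infty\le1$.

**Corollary 2** *If $\rho<\rho_c(\Omega)$, then $\mathcal R(\sigma)\asymp\mathcal R_1(\sigma)\asymp\sigma^2$ as $\sigma\to0$. If $\rho_c(\Omega)<\rho<1/2$, then $\mathcal R(\sigma)=\infty$ for every $\sigma>0$, and*

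$$\mathcal R_1(\sigma)=\sigma^{\kappa+o(1)}\qquad(\sigma\to0).$$

**Proof.** If $\kappa>2$, integrate the tail bound in (a) with $2<\theta<\kappa$ to get $\mathcal R\le C\sigma^2$. Part (b) with $M=M_0$ gives $\mathcal R_1\ge c\sigma^2$ for small $\sigma$.

Now let $\kappa<2$. Part (b) with $\kappa<\theta<2$ gives $\mathcal R\ge\sigma^2M^{2-\theta}$ for all large $M$. With $M=1/(2\sigma)$ it gives $\mathcal R_1\ge(2\sigma)^\theta/4$. For $0<\theta<\kappa$, truncating the estimator of (a) to $[-1,1]$ gives

$$\mathcal R_1\le\sigma^2+C\sigma^2\int_1^{2/\sigma}M^{1-\theta}dM\le C'\sigma^\theta.$$

When $\kappa=0$, use $\mathcal R_1\le1$. ∎

A gap of 10 Hz at 4 ms sampling corresponds to $\Omega=0.08$. Then $\rho_c\approx0.18$, although $\kappa$ remains positive up to $\rho=0.46$. For small $\gamma$, (4) reads $\Omega=\gamma^2/(2\pi)+O(\gamma^4)$, so

$$\rho_c=\tfrac12-\sqrt{\pi\Omega/2}+O(\Omega^{3/2})\qquad(\Omega\to0).$$

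For large $\gamma$ we have $1-\Omega\asymp\int_0^\infty\min(1,e^{4u-2\gamma})e^{-u}du\asymp e^{-\gamma/2}$, so

$$\rho_c\asymp(1-\Omega)^4\qquad(\Omega\to1).$$

Multiplication by $(-1)^t$ exchanges low and high frequencies. The last relation therefore says that, in this model, superresolution by a large factor $F$ is stable up to a density of order $F^{-4}$.

One may also regard $b$ in (2) as the signal and $s$ as impulsive noise. This is Logan's problem [7, 8]. Estimating $b(0)$ is equivalent to estimating $s_0$, up to the term $\sigma n_0$, so the same exponent applies.

## 3 Concentration on Sets of Small Entropy

In this section $2\rho+\Omega<1$, and nothing is random. Let

$$D(\tau)=\tau\log\frac\tau\rho+(1-\tau)\log\frac{1-\tau}{1-\rho}.$$

Given an integer $h\ge2$, put $L=h^2$ and divide $[-L,L)$ into $2h$ half-open blocks $J$ of length $h$. The *entropy* of $T\subset\mathbf Z$ at this scale is

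$$H_h(T)=h\sum_JD\Bigl(\frac{\#(T\cap J)}h\Bigr).$$

**Theorem 3** *Let $T_1,T_2\subset\mathbf Z$ and $g\in B(\Omega)$. Suppose $|g|\le1$ on $\mathbf Z\setminus(T_1\cup T_2)$ and at all real $x$ with $|x|\ge h^2$. Then, with an absolute constant $C$,*

$$\log|g(0)|\le\frac{H_h(T_1)+H_h(T_2)}{2\kappa}+Ch\log h. \tag{5}$$

We need some notation from potential theory [15]. Let $\mathcal E_L$ be the class of finite unions $E$ of nondegenerate closed intervals which contain $\{|x|\ge L\}$ and omit $0$. Let $G_E(z,w)$ be the Green's function of $\mathbf C\setminus E$, extended by zero to $E$, and put $G_E(z)=G_E(z,0)$. This function tends to zero at infinity, and

$$G_E(z)=\int\log|1-y/z|\,d\omega(y), \tag{6}$$

where the probability measure $\omega$ on $E$ is harmonic measure seen from $0$. (After the inversion $z\mapsto1/z$, this is the usual formula in terms of the equilibrium measure.)

For $E=\{|x|\ge1\}$ we write $G_0$. Thus $\cosh G_0(x)=1/|x|$ on $(-1,1)$, and

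$$|\{x:G_0(x)>u\}|=\frac2{\cosh u},\qquad\int G_0\,dx=\pi. \tag{7}$$

**Proof of Theorem 3.** For $v\ge0$ define the convex function

$$\Lambda(v)=\max_{0\le\tau\le1}\bigl\{v\,[\Omega-(1-2\tau)_+]-D(\tau)\bigr\}. \tag{8}$$

Since $D$ increases on $[1/2,1]$, the maximum occurs at some $\tau\le1/2$. Differentiating shows that it occurs where $1-2\tau=p(v)$. Hence $\Lambda(0)=0$ and $\Lambda'(v)=\Omega-p(v)$. By (7) and (1),

$$\int\Lambda(\kappa G_0)\,dx=2\kappa\int_0^\infty\frac{\Omega-p(\kappa u)}{\cosh u}\,du=0. \tag{9}$$

Lemma 5 below then gives

$$\int\Lambda(\kappa G_E)\,dx\le0\qquad\text{for every }E\in\mathcal E_L. \tag{10}$$

Let $S=\mathbf Z\setminus(T_1\cup T_2)$. If $0\in S$ there is nothing to prove. Otherwise Lemma 4 below provides $G=G_E$ with

$$\log|g(0)|\le\int G(x)\bigl(\Omega-1_S(\lfloor x\rfloor)\bigr)dx+C\log L. \tag{11}$$

Let $\bar G$ be obtained by averaging $G$ over each block. For $|w|\le h$ and every real $y$,

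$$\int_{-L}^L\Bigl|\log\Bigl|1+\frac w{x-y}\Bigr|\Bigr|\,dx\le Ch\log h.$$

Indeed, the range $|x-y|\le2|w|$ contributes $O(|w|)$, and elsewhere the integrand is at most $2|w|/|x-y|$. By (6),

$$\|G-\bar G\|_1\le\frac1h\int_{-h}^h\int_{-L}^L|G(x+w)-G(x)|\,dx\,dw\le Ch\log h.$$

So we may replace $G$ by $\bar G$ in (11), at a cost $Ch\log h$.

Let $\tau(x)$ be the mean of the densities of $T_1$ and $T_2$ in the block containing $x$. The density of $S$ in that block is at least $(1-2\tau)_+$. By (8) and the convexity of $\Lambda$ and $D$,

$$\begin{aligned}
\kappa\int_{-L}^L\bar G\,[\Omega-(1-2\tau)_+]\,dx
&\le\int_{-L}^L\Lambda(\kappa\bar G)\,dx+\int_{-L}^LD(\tau)\,dx\\
&\le\int\Lambda(\kappa G)\,dx+\frac{H_h(T_1)+H_h(T_2)}2 .
\end{aligned}$$

Now (10) gives (5). ∎

It remains to prove the two lemmas.

**Lemma 4** *Let $L\ge2$ be an integer and $S\subset\mathbf Z\setminus\{0\}$. If $g\in B(\Omega)$ satisfies $|g|\le1$ on $S\cup\{|x|\ge L\}$, then (11) holds for some $E\in\mathcal E_L$, with $C$ absolute.*

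**Proof.** By the Phragmén–Lindelöf principle, all such functions satisfy

$$|g(z)|\le\exp\bigl(\pi\Omega\operatorname{Re}\sqrt{L^2-z^2}\bigr).$$

They therefore form a compact family, and we may assume that $g$ maximizes $g(0)$. In particular $g(0)\ge1$.

All zeros of $g$ are then real. For if $w$ were a nonreal zero, consider

$$g(z)\Bigl(1-\frac{\epsilon z^2}{(z-w)(z-\bar w)}\Bigr).$$

It lies in $B(\Omega)$ and has the same value at $0$. On $|x|\ge1$ the ratio $x^2/|x-w|^2$ lies between positive constants. So for small $\epsilon>0$ the new function is bounded by $1-c\epsilon$ on $S\cup\{|x|\ge L\}$, contradicting maximality. Hadamard's factorization now shows that $\log|g|$ is concave between zeros.

To each $t\in S\cap[-L,L)$ we attach a probability measure $\nu_t$ on $[t-\frac14,t+\frac14]$.

- If $|t|<L$ and $g$ has a zero $\zeta_t$ in this interval, let $\nu_t$ be the unit mass at $\zeta_t$.
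- Otherwise $|g|\le1$ on one of the two halves of the interval. This follows from concavity, or from the hypothesis when $t=-L$. Call that half $I_t$, and let $\nu_t$ be uniform on it.

Let $E$ be the union of $\{|x|\ge L\}$ and the intervals $I_t$. Then $|g|\le1$ on $E$. The $\zeta_t$ are distinct and lie at distance at least $1/2$ from $E$. The function

$$\log|g(z)|-\pi\Omega|\operatorname{Im}z|-\Omega\int G_E(z,x)\,dx+\sum G_E(z,\zeta_t)$$

is subharmonic off $E$, because the Riesz measures of its second and third terms cancel there. It is bounded above, and its upper limits on $E$ are at most $0$. So it is at most $0$ at the origin. Since $G=G_E$ vanishes on each $I_t$, this says

$$\log|g(0)|\le\Omega\int G\,dx-\sum_t\int G\,d\nu_t. \tag{12}$$

For $y\in E$ we have

$$\int_t^{t+1}\log|x-y|\,dx\le\log(1+|t-y|)\le\int\log|x-y|\,d\nu_t(x)+\frac C{1+|t-y|}.$$

For $|t-y|<1$, the second inequality uses that $\nu_t$ is either uniform on an interval of length $1/4$ or a point mass at distance at least $1/2$ from $y$. Also, the averages of $\log|x|$ over $[t,t+1]$ and against $\nu_t$ differ by $O(1/|t|)$. By (6),

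$$\int_t^{t+1}G\,dx-\int G\,d\nu_t\le C\int\frac{d\omega(y)}{1+|t-y|}+\frac C{|t|}.$$

The sum of the right side over $t$ is $O(\log L)$, so (12) gives (11). ∎

The next lemma shows that, among all shapes which a dangerous cluster could take, a single interval is the worst. This is what makes the exponent explicit.

**Lemma 5** *Let $\Psi$ be convex and Lipschitz on $[0,\infty)$, with $\Psi(0)=0$. For $E\in\mathcal E_L$,*

$$\int\Psi(G_E)\,dx\le\Bigl(\frac1\pi\int G_E\,dx\Bigr)\int\Psi(G_0)\,dx.$$

**Proof.** Write $G=G_E$. Equality holds for linear $\Psi$. A general $\Psi$ is a linear function plus a positive mixture of the functions $(u-c)_+$, $c>0$. By (7) it is therefore enough to show

$$\int(G-c)_+\,dx\le\frac2\pi\arctan\Bigl(\frac1{\sinh c}\Bigr)\int G\,dx. \tag{13}$$

Put $\eta_0=\pi\omega((-\infty,0))\in(0,\pi)$. In the upper half plane define

$$\Phi(z)=i\eta_0+\int\log(1-y/z)\,d\omega(y).$$

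The argument of $1-y/z$ lies in $(0,\pi)$ for $y>0$ and in $(-\pi,0)$ for $y<0$. Hence $0<\operatorname{Im}\Phi<\pi$. Also $\operatorname{Re}\Phi=G>0$, and $\Phi(iY)\to i\eta_0$ as $Y\to\infty$.

Let $q(\xi+i\eta)$ be the bounded harmonic function in the strip $0<\eta<\pi$ with boundary values $1_{\{|\xi|>c\}}$ on both sides. Mapping the strip by the exponential gives

$$q(i\eta)=\frac2\pi\arctan\frac{\sin\eta}{\sinh c}.$$

Since $q$ is even in $\xi$, the function

$$k(\xi+i\eta)=\int_0^\xi q(\xi'+i\eta)\,d\xi'$$

is harmonic. The Poisson kernel of the strip has total mass 1, so $\int_0^\infty(1-q(\xi+i\eta))\,d\xi=c$. Consequently $k\ge(\xi-c)_+$ for $\xi\ge0$.

Thus $k\circ\Phi$ is a positive harmonic majorant of $(G-c)_+$. It therefore dominates the Poisson integral of the boundary values of $(G-c)_+$. The function $G$ itself equals the Poisson integral of its boundary values, since its only singularity is logarithmic and it vanishes at infinity. So $\pi YG(iY)\to\int G\,dx$, and

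$$\int(G-c)_+\,dx\le\lim_{Y\to\infty}\pi Y\,k(\Phi(iY))=q(i\eta_0)\int G\,dx.$$

Since $\sin\eta_0\le1$, this proves (13). ∎

We next remove the assumption that the function is small far from the origin. Given $\alpha,\beta,A>0$, put $h_j=\lceil\sqrt{Aj}\,\rceil$. Let $\mathcal T_v$ be the class of $T\subset\mathbf Z$ such that

$$H_{h_j}(T-x)\le\alpha j\quad\text{for all integers }x,\ j\text{ with }j\ge v+\beta\log(1+|x|). \tag{14}$$

These classes increase with $v$.

**Theorem 6** *Let $0<\alpha<\kappa$ and $\beta>0$. There are constants $A,C,v_0$, depending on $\rho,\Omega,\alpha,\beta$, such that for $v\ge v_0$, $T_1,T_2\in\mathcal T_v$ and $f\in B(\Omega)$,*

$$|f(0)|\le Ce^v\sup_{t\in\mathbf Z\setminus(T_1\cup T_2)}\frac{|f(t)|}{1+|t|}. \tag{15}$$

**Proof.** By homogeneity, assume the supremum is at most 1. Choose $\delta>0$ with $\kappa'=\kappa(\rho,\Omega+2\delta)>\alpha$. In particular $\Omega+2\delta<1$. Put $c=\pi\delta/2$ and $A=e/c$.

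Fix a Schwartz function $\psi\in B(\delta)$ with $\psi(0)>0$ and $|\psi(x)|\le(1+|x|)^{-1}$. Then $f_1=f\psi$ decreases rapidly and is bounded by 1 on $\mathbf Z\setminus(T_1\cup T_2)$. It suffices to show $|f_1(0)|<e^{v+1}$. Suppose not.

Let the integer $x_0$ maximize $|f_1(x)|(1+|x|)^{-\beta}$ over $\mathbf Z$, and put $j=\lfloor\log|f_1(x_0)|\rfloor$. Then

$$j\ge v+\beta\log(1+|x_0|),\qquad |f_1(x_0+t)|\le e^{j+1}(1+|t|)^\beta\quad(t\in\mathbf Z).$$

The type of $f_1$ is less than $\pi$, so $f_1$ is reproduced from its integer samples by a fixed Schwartz kernel. Hence the last bound holds for all real $t$, up to a constant factor. Define

$$g(z)=f_1(x_0+z)\Bigl(\frac{\sin(cz/j)}{cz/j}\Bigr)^{2j}\in B(\Omega+2\delta).$$

For $|x|\ge Aj$ and $j$ large,

$$|g(x)|\le Ce^{j}(1+|x|)^\beta\Bigl(\frac j{c|x|}\Bigr)^{2j}\le Ce^{-j}(1+Aj)^\beta\le1.$$

Apply Theorem 3 to $g$, with bandwidth $\Omega+2\delta$, scale $h_j$ and sets $T_i-x_0$. With (14) it gives

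$$j\le\frac\alpha{\kappa'}\,j+C\sqrt j\,\log j.$$

This is false for $j\ge v_0$ when $v_0$ is large. ∎

## 4 The Estimator

We prove Theorem 1(a). The estimator selects, among the explanations of the data, one whose support is least surprising.

Choose $\theta<\theta_1<\alpha<\kappa$ and $\beta=2/\theta_1$, and take the classes of Theorem 6. A binomial variable with parameters $h,\rho$ equals $\tau h$ with probability at most $e^{-hD(\tau)}$. There are $(h+1)^{2h}$ possible lists of block counts, so

$$\Pr\bigl(H_h(T-x)>w\bigr)\le(h+1)^{2h}e^{-w}. \tag{16}$$

Since $h_j\log h_j=o(j)$, a union bound gives

$$\Pr(T\notin\mathcal T_v)\le C\sum_x\ \sum_{j\ge v+\beta\log(1+|x|)}e^{-\theta_1j}\le C'e^{-\theta_1v}. \tag{17}$$

For an integer $v\ge v_0$, call $b'\in B(\Omega)$ *admissible at level $v$* if there is $T'\in\mathcal T_v$ with

$$|r_t-b'(t)|\le\sigma v(1+|t|)\qquad\text{for all }t\notin T'.$$

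Let $\hat v$ be the least level at which some function is admissible. Let $\hat b_0$ be the supremum of $b'(0)$ over the functions admissible at that level; it is finite by (15). Put

$$\hat s_0=r_0-\hat b_0,$$

and put $\hat s_0=0$ if there is no such level. This is a Borel function of $r$. Indeed, $\mathcal T_v$ is compact and $B(\Omega)$ is a countable union of compact families, so the data admitting at level $v$ some $b'$ with $b'(0)\ge y$ form an $F_\sigma$ set.

Suppose that $T\in\mathcal T_v$ and that $|n_t|\le v(1+|t|)$ for all $t$. By (17) and the noise hypothesis, this fails with probability at most $Ce^{-\theta_1v}$. Whatever $s$ and $b$ are, the true $b$ is then admissible at level $v$, so $\hat v\le v$.

Let $b'$ be admissible at level $\hat v$, with set $T'$. Then $T'\in\mathcal T_v$, and $|b(t)-b'(t)|\le2\sigma v(1+|t|)$ off $T\cup T'$. By (15),

$$|\hat s_0-s_0|\le\sigma|n_0|+|b(0)-\hat b_0|\le C\sigma ve^v.$$

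For large $M$, take the largest integer $v$ with $Cve^v\le M$. The exceptional probability is $M^{-\theta_1+o(1)}$. Bounded $M$ are covered by enlarging the constant. ∎

## 5 Signals Which Cannot Be Told Apart

We prove Theorem 1(b). Choose $0<\Omega_1<\min(\Omega,1-2\rho)$ so that $\kappa_1=\kappa(\rho,\Omega_1)<\theta$. On $(-1,1)$ put

$$\mu(x)=p(\kappa_1G_0(x)),\qquad\tau(x)=\frac{1-\mu(x)}2,\qquad a=\int_{-1}^1G_0\,(\Omega_1-\mu)\,dx.$$

The function $\mu$ is even, vanishes near $0$, and is nondecreasing in $|x|$. Also $\rho\le\tau\le1/2$. This $\tau$ attains the maximum in (8) at $v=\kappa_1G_0$, so (9), applied with $\Omega_1$, gives

$$\int_{-1}^1D(\tau(x))\,dx=\kappa_1a. \tag{18}$$

In particular $a>0$. Put $R=\lceil a^{-1}\log(2M)\rceil$.

Assign each integer $|t|<R$ independently to one of three sets $T_1,T_2,S$, with probabilities $\tau(t/R),\tau(t/R),\mu(t/R)$. The sets $T_1$ and $T_2$ have a common law $Q$. Let $P$ be the law of $T\cap(-R,R)$.

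The variable $\log(Q(T_i)/P(T_i))$ is a sum of independent bounded terms. By (18) its mean is $\kappa_1aR+O(1)$. By the inequalities of Chebyshev and Kolmogorov, for large $R$ the following hold together with probability at least $1/2$:

$$Q(T_i)\le e^{\kappa_1aR+R^{2/3}}P(T_i),\qquad i=1,2, \tag{19}$$

$$\Bigl|\#(S\cap I)-\int_I\mu(x/R)\,dx\Bigr|\le R^{2/3}\quad\text{for all intervals }I\subset(-R,R). \tag{20}$$

For each $S$ satisfying (20), Lemma 7 below provides $f\in B(\Omega)\cap L_2$ with

$$f(0)=1,\qquad f=0\text{ on }S,\qquad\sum_{|t|\ge R}f(t)^2\le e^{-2aR}. \tag{21}$$

By the pigeonhole principle there is a fixed $t_0$ such that, with probability at least $1/(4R)$, both (19) and (20) hold and $t_0$ maximizes $|f(t)|$ over the integers $|t|<R$. By translation invariance it suffices to consider an arbitrary estimator of $s_{t_0}$.

On this event put $\tilde f=2M\sigma f/f(t_0)$ and

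$$s^{(1)}=\tilde f\,1_{T_1},\qquad s^{(2)}=-\tilde f\,1_{T_2}.$$

Both signals are bounded by $2M\sigma$, and they differ by $2M\sigma$ at $t_0$. Their difference is $\tilde f1_{\{|t|<R\}}$. Since $(I-P_W)\tilde f=0$,

$$\|(I-P_W)(s^{(1)}-s^{(2)})\|_2\le\|\tilde f1_{\{|t|\ge R\}}\|_2\le2M\sigma e^{-aR}\le\sigma.$$

The two Gaussian laws of the data are therefore at total variation distance less than $1/2$. So for at least one of the two signals, the estimator errs by $M\sigma$ or more with probability at least $1/4$.

Call a subset of $(-R,R)\cap\mathbf Z$ *bad* if it carries a signal, bounded by $2M\sigma$, with this property. We have shown that with probability at least $1/(4R)$, one of $T_1,T_2$ is bad and satisfies (19). The bad sets satisfying (19) thus have $Q$-probability at least $1/(8R)$, and

$$P(\text{bad})\ge\frac1{8R}\,e^{-\kappa_1aR-R^{2/3}}=M^{-\kappa_1-o(1)}.$$

Let the amplitude rule choose the offending signal when $T\cap(-R,R)$ is bad, and zero otherwise. The error probability is at least $\frac14P(\text{bad})$, which exceeds $M^{-\theta}$ for large $M$. ∎

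**Lemma 7** *If $R$ is large and the set $S$ above satisfies (20), there is $f\in B(\Omega)\cap L_2$ satisfying (21).*

**Proof.** Let

$$U(z)=\pi\Omega_1\operatorname{Re}\sqrt{1-z^2}-\int_{-1}^1G_0(z,y)\,\mu(y)\,dy.$$

This function is even and continuous, and $U(0)=a$. The harmonic measure of $\{|x|\ge1\}$ seen from $y\in(-1,1)$ has density

$$\frac{\sqrt{1-y^2}}{\pi|x-y|\sqrt{x^2-1}}.$$

So the Riesz measure of $U$ is $\nu(x)\,dx$, where $\nu=\mu$ on $(-1,1)$ and

$$\nu(x)=\frac{|x|}{\sqrt{x^2-1}}\Bigl(\Omega_1-\frac1\pi\int_{-1}^1\frac{\sqrt{1-y^2}}{x^2-y^2}\,\mu(y)\,dy\Bigr),\qquad|x|>1.$$

The bracket is smallest at $|x|=1$. There the substitution $|y|=1/\cosh u$ and equation (1) show that it equals zero. Hence $\nu\ge0$, and $\nu(x)\to\Omega_1$ at infinity. Moreover,

$$U(z)=a+\int_0^\infty\log|1-z^2/x^2|\,\nu(x)\,dx.$$

For the right side minus the left is harmonic, even, at most $C(1+|z|)$, and zero at the origin.

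Put $N(x)=\int_0^x\nu(y/R)\,dy$. Choose $z_k>R$ with $N(z_k)=N(R)+k$, and let

$$F(z)=\prod_{t\in S}(1-z/t)\prod_{k\ge1}(1-z^2/z_k^2).$$

Let $N_F$ be the signed counting function of the zeros of $F$. By (20), $|N_F-N|\le2R^{2/3}$. Both functions vanish on $[-1,1]$ for large $R$, because $\mu$ vanishes near $0$. Integration by parts gives, for $|\operatorname{Im}z|\ge1$,

$$\begin{aligned}
\bigl|\log|F(z)|-RU(z/R)+aR\bigr|&\le2R^{2/3}\int_{|x|\ge1}\Bigl|\frac1{x-z}-\frac1x\Bigr|dx\\
&\le CR^{2/3}\log(2+|z|).
\end{aligned}$$

As the zeros of $F$ are real, $|F(x+iy)|$ increases with $|y|$. It follows that $F$ has type at most $\pi\Omega_1$. For real $|x|\ge R$,

$$RU\bigl((x+i)/R\bigr)\le\pi\operatorname{Re}\sqrt{R^2-(x+i)^2}\le C\sqrt R,$$

and hence $|F(x)|\le e^{-aR}|x|^{CR^{2/3}}$.

Finally, let $c=\pi(\Omega-\Omega_1)$, $l=\lceil R^{3/4}\rceil$, and

$$f(z)=F(z)\Bigl(\frac{\sin(cz/l)}{cz/l}\Bigr)^l.$$

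For large $R$ the last factor is at most $|x|^{-l/5}$ on $|x|\ge R$. So $|f(x)|\le e^{-aR}/|x|$ there, and (21) follows. ∎

## 6 Continuous Time

The original setting of [8] has events of positive duration on the real line. Let $T$ be the union of those slots $[k,k+1)$, $k\in\mathbf Z$, which are chosen independently with probability $\rho<1/2$. Let $\Omega>0$ be arbitrary, and suppose

$$r=(I-P_W)s+\sigma n,\qquad\int_k^{k+1}n^2\le1\ \text{ for all }k,$$

where $s\in L_2(\mathbf R)$ vanishes off $T$ and $\sigma$ is known. Say that a reconstruction map $\hat s(r)$ *fails at level $M$ on $T$* if $\|\hat s-s\|_{L_2[0,1]}>M\sigma$ for some such $s$ and $n$. Put

$$\kappa^*=\frac1{\pi\Omega}\log\frac1{4\rho(1-\rho)}.$$

**Theorem 8** *If $0<\theta<\kappa^*$, there is a reconstruction map which, for every $M\ge1$, fails at level $M$ only within an event of probability at most $CM^{-\theta}$. If $\theta>\kappa^*$ and $M$ is large, every reconstruction map fails at level $M$ on an event of probability at least $M^{-\theta}$. In particular, the amplification can be given a finite second moment if*

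$$\rho<\frac{1-\sqrt{1-e^{-2\pi\Omega}}}2,$$

*and cannot if the reverse strict inequality holds.*

**Proof.** The substitution $w=\kappa u$ in (1) shows that

$$\lim_{\Omega\to0}\Omega\,\kappa(\rho,\Omega)=\frac2\pi\log\cosh\gamma=\frac1\pi\log\frac1{4\rho(1-\rho)}.$$

So for $\theta<\theta_1<\kappa^*$ we can fix an integer $m$ and a number $\alpha$ with $m\theta_1<\alpha<\kappa(\rho,\Omega/m)$. Take the classes $\mathcal T_v$ of Theorem 6 for bandwidth $\Omega/m$, with $\beta=2/\theta_1$.

For a union of slots $T$, put $T^{(m)}=\{t\in\mathbf Z:t/m\in T\}$. Let $\mathcal T_v^*$ consist of those $T$ with $T^{(m)}-i\in\mathcal T_v$ for $0\le i<m$.

Within one residue class modulo $m$, the points of $T^{(m)}$ are chosen independently. By convexity of $D$, the entropy $H_h$ is at most the sum of the corresponding entropies of the $m$ classes. So (16) becomes

$$\Pr\bigl(H_h(T^{(m)}-x)>w\bigr)\le m(h+1)^{2h}e^{-w/m}.$$

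As in (17), $\Pr(T\notin\mathcal T_v^*)\le Ce^{-\theta_1v}$.

Let $T,T'\in\mathcal T^*_v$, $f\in B(\Omega)$ and $S=\mathbf R\setminus(T\cup T')$. For $y\in[0,1)$, apply (15) to $t\mapsto f(y+t/m)$. This gives

$$f(y)^2\le Ce^{2v}\sum_t\frac{(f1_S)(y+t/m)^2}{(1+|t|)^2}.$$

Integrating in $y$,

$$\int_0^1f^2\le Ce^{2v}\sup_k\int_{[k,k+1]\cap S}f^2. \tag{22}$$

Now choose the least integer $v\ge v_0$ for which there are $T'\in\mathcal T_v^*$ and $b'\in B(\Omega)$ with $\int_k^{k+1}(r-b')^2\le\sigma^2$ on every slot outside $T'$. Put $\hat s=r-b'$ on $[0,1]$, or $\hat s=0$ if there is no such $v$. If the true $T$ lies in $\mathcal T_v^*$, then (22) with $f=b'+P_Ws$ bounds the error by $Ce^v\sigma$. This proves the first assertion.

For the second, let $R\ge2$ be an integer and take

$$f(z)=\frac\sigma{\sqrt{4\pi\Omega}}\cdot\frac{\sin\bigl(\pi\Omega\sqrt{z^2-R^2}\bigr)}{\sqrt{z^2-R^2}}.$$

This lies in $B(\Omega)\cap L_2$. The substitution $w=\sqrt{x^2-R^2}$ gives $\int_{|x|>R}f^2\le\sigma^2$. On $[0,1]$ we have $f\ge c\sigma e^{\pi\Omega R}/R$. So $\|f\|_{L_2[0,1]}>2M\sigma$ for some $R=(1+o(1))(\log M)/(\pi\Omega)$.

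Let $T_1$ consist of exactly $R$ of the $2R$ slots in $[-R,R)$, and let $T_2$ consist of the others. The signal $f1_{T_1}$ without noise produces the same data as $-f1_{T_2}$ with a permitted noise. So the map fails on every $T$ containing $T_1$, or on every $T$ containing $T_2$. The two patterns are equally likely. Hence the probability of failure is at least

$$\frac12\binom{2R}R\bigl(\rho(1-\rho)\bigr)^R=M^{-\kappa^*-o(1)}.$$

The last assertion follows by solving $\kappa^*=2$. ∎

For slots of length $d$, replace $\Omega$ by $\Omega d$. As the events become brief, the critical density tends to $1/2$. This is the value anticipated in [8] for the maximum density, now attained by the average density of a random support.

## 7 Improvements

The exponents $\kappa$ and $\kappa^*$ cannot be improved, but several questions remain.

First, we have not decided whether $\mathcal R(\sigma)$ is finite at $\rho=\rho_c$. That depends on the factor $M^{o(1)}$ in Theorem 1.

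Second, the estimator of section 4 searches over supports and uses the values of $\rho$ and $\sigma$. We make no claim about its computational cost. It would be useful to have a practical method with the same exponent.

Third, Theorems 3 and 6 are deterministic, so they give positive results for any support process satisfying a bound like (16). The converse uses independence more seriously, to make two equally likely supports disjoint. The exact exponent for Markov supports is open.
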